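\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}

\title{Distribution-Free Tests of Randomness Beyond the Circle:\\ Three Impossibility Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random circular arc graph (RCAG) has the same law for every i.i.d.\ continuous circular sample. Gehlot and Laha based tests of randomness on it and asked for versions on spheres and tori. We study all random graphs whose vertices are blocks of a fixed number of observations and whose edges are decided by the two blocks concerned. On the sphere $S^d$, $d\ge2$, a rotation-invariant distribution-free graph of this kind cannot see the relative position of two blocks. Among connected manifolds with a nontrivial circle symmetry, only the circle carries an invariant distribution-free graph that responds to every dependence within blocks (with bounded density), and the RCAG is such a graph. We then assume only that one statistic has a distribution-free limit. Consider a rotation-invariant degenerate two-sample U-statistic with a bounded kernel of fixed order, normalized by $n$, on $S^d$, $d\ge2$, or $\R^d$, $d\ge3$. If its null limit is distribution-free, even after studentization, then it has no local power along spherical harmonics of high degree. The same holds for tests of independence on spheres. Within this class, the Cram\'er--von Mises and Watson tests therefore have no analogue with local power in every direction.
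\end{abstract}

\section{Introduction}
\label{sec:1}

Most methods for directional data start from the assumption that the observations are independent and identically distributed. A test of this assumption is most convenient when it has two properties: its null distribution does not involve the unknown law of the data, and its outcome does not depend on the choice of coordinates. On the circle, the cyclic order of the observations provides both. The two-sample test of \cite{Watson} and the independence test of \cite{Rothman} are classical instances. \cite{GL} recently added two tests of randomness. They pair consecutive observations into arcs and examine the intersection graph of these arcs, the \textit{random circular arc graph} (RCAG), a circular counterpart of the random interval graph of \cite{Sch}. They close by proposing that the method be extended to spheres, tori and hyperspheres.

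This proposal meets an old difficulty. The invariant tests of \cite{Wellner} and \cite{JS} on spheres have null limits that depend on the underlying law. \cite{KBW} construct a rotation-invariant version of the Cram\'er--von Mises statistic and observe that, in higher dimensions, the weights in its null limit may depend on that law as well. Known ways around the difficulty give up the form of the classical statistics. Some let each comparison depend on the entire sample, through a shortest path \citep{BMG} or an optimal transport \citep{SHDH,HLV}. Others split the sample \citep{KR}. To our knowledge, it has not been shown that the classical form must be given up. Dimension alone is no obstacle, since a Borel isomorphism carries any circular test to a sphere. Nor does the description of distribution-free tests as permutation tests \citep{LS,BD} settle the matter, since it holds in every dimension.

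In this paper, we prove three impossibility theorems. The first two concern graphs whose vertices are blocks of $k$ observations, with $k$ arbitrary but fixed, and whose edges are decided by the two blocks concerned. On $S^d$, $d\ge2$, we show that a rotation-invariant distribution-free graph is unchanged when each block is rotated separately (Theorem \ref{thm:sphere}). Consequently, an equivariant intersection graph of caps, or of any sets with nonempty interior, is distribution-free only when it is complete. Next, on any connected manifold of dimension at least two, invariance under a single nontrivial circle action forces a distribution-free graph to have exactly its null law under some dependent block distribution (Theorem \ref{thm:circle}). This covers tori. We also show that the RCAG has no such blind spot, so the circle is the only exception.

The third result drops the graph and assumes much less. It concerns a single degenerate U-statistic, with a bounded rotation-invariant kernel of fixed order and the usual normalization by $n$. We assume only that its null \emph{limit} is free of the underlying law, possibly after studentization. For two samples on $S^d$, $d\ge2$, or $\R^d$, $d\ge3$, the test then has no local power along any spherical harmonic of high degree (Theorem \ref{thm:two}). The same is true for independence of two spherical variables, under separate rotations of the two (Theorem \ref{thm:ind}).

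The proofs share one step. By the completeness of the order statistic \citep{Halmos} and Ramsey's theorem, any identity that holds for all sampling distributions also holds in a model built from ranks on $[0,1]$. This use of Ramsey's theorem goes back to the chainable relations of \cite{Fraisse}, and linear orders play a related role in the work of \cite{CR} on structures whose law survives conditioning. We then show that a rank model has too little symmetry. For graphs we use the action of a group on vertex neighbourhoods, as in \cite{LSz}. Limits of circular arc graphs were considered earlier by \cite{DHJ}.

Section \ref{sec:graphs} develops the reduction to ranks and proves the results on graphs. Section \ref{sec:tests} treats U-statistics. Section \ref{sec:app} applies the theorems to some natural proposals, and Section \ref{sec:concl} describes what remains open.

\section{Distribution-Free Random Graphs}
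\label{sec:graphs}

\subsection{Introduction and Basic Definitions}

Throughout, $\X$ is a connected smooth manifold without boundary, and $\lambda$ is a probability measure on $\X$ with a smooth positive density. A compact connected Lie group $\Gamma$ acts smoothly on $\X$ and preserves $\lambda$. The main cases are the sphere $S^d\subset\R^{d+1}$ with $SO(d+1)$, the torus with its translations, and the open unit ball of $\R^d$ with $SO(d)$, each with the uniform distribution. We write $\F$ for the distributions whose density with respect to $\lambda$ is smooth and bounded away from $0$ and $\infty$. We ask for distribution-freeness only over $\F$, so the negative results apply to every larger class too.

A \textit{rule} with block size $k$ is a symmetric Borel function $W:\X^k\times\X^k\to[0,1]$. Given a distribution $P$ on $\X^k$, draw independent blocks $B_1,\dots,B_n$ from $P$, and join $i$ and $j$ independently with probability $W(B_i,B_j)$. Call the resulting graph $G_n(W,P)$. A random sample of size $nk$ from $F$ corresponds to $P=F^k$. For the RCAG, $k=2$, the block $(\theta,\phi)$ is the anticlockwise arc from $\theta$ to $\phi$, and $W$ indicates that two arcs meet.

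A rule is \textit{invariant} if $W(gb,gb')=W(b,b')$ for all $g\in\Gamma$, where $g$ acts on each entry of a block. It is \textit{distribution-free} if, for every $n$, the law of $G_n(W,F^k)$ is the same for all $F\in\F$. We call this the \textit{null law}. A distribution-free rule with $k\ge2$ is \textit{faithful} if every $P$ that has a bounded density with respect to $\lambda^k$ and gives the null law for all $n$ is a product measure. If a rule is not faithful, there are dependent data against which every test based on the graph has power equal to its size.

\begin{exmp}
\label{ex}
Each of the following rules is distribution-free.

(a) On $S^d$, let $k=4$, associate with a block the real interval with endpoints $\|x_1-x_2\|$ and $\|x_3-x_4\|$, and join blocks whose intervals meet. This rule is invariant.

(b) On the $d$-dimensional torus, let $k=2d$, and associate with a block the box whose $j$th side is the arc from the $j$th coordinate of $x_{2j-1}$ to that of $x_{2j}$. Join blocks whose boxes meet. This rule is also invariant.

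(c) On any $\X$, transport the RCAG by a measure-preserving isomorphism with the circle. This rule is faithful, by Proposition \ref{prop:rcag} below.
\end{exmp}

Thus distribution-freeness can be combined with invariance, and it can be combined with faithfulness. We shall see that all three together require the circle.

\subsection{Reduction to Ranks}

Let $\kappa$ be a bounded Borel function on $\X^s$. A \textit{monomial} in $q$ variables is a finite, possibly empty, product of factors $\kappa(x_{i_1},\dots,x_{i_s})$, where in each factor $i_1,\dots,i_s$ are distinct elements of $\{1,\dots,q\}$. A \textit{polynomial} $Q$ is a linear combination of monomials, and $Q(\kappa,F)$ denotes its integral with respect to $F^q$. Sums and products of such integrals are again of this form. For a function $\kappa_*$ on $[0,1]^s$, we write $Q(\kappa_*)$ for the same expression integrated against Lebesgue measure.

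We call $\kappa_*$ \textit{$q$-ordinal} if $[0,1]$ can be cut into $q$ intervals so that the value of $\kappa_*$ at distinct arguments depends only on their relative order and on the intervals containing them. \textit{Ordinal} means $1$-ordinal.

\begin{lemma}
\label{lem:transfer}
Let $Q_1,Q_2,\dots$ be polynomials with $Q_j(\kappa,F)=0$ for all $j$ and all $F\in\F$. Let $R$ be a polynomial in $q\ge1$ variables with $R(\kappa,\lambda)\ne0$. Then there is a $q$-ordinal $\kappa_*$ with $Q_j(\kappa_*)=0$ for all $j$ and $R(\kappa_*)\neq0$. It obeys the same bounds as $\kappa$ and has the same symmetries under permutations of its arguments.
\end{lemma}

\begin{proof}
We may symmetrize the integrands of $Q_j$ and $R$. Suppose $Q_j$ has $l$ variables. For $F_1,\dots,F_l\in\F$ and $t_i>0$, its integral against $(\sum_i t_iF_i)^l$ is zero, because $\F$ is convex. The coefficient of $t_1\cdots t_l$ shows that its integral against $F_1\times\dots\times F_l$ is zero. The densities in $\F$ span a dense subspace of $L^1(\lambda)$, so the integrand of $Q_j$ vanishes almost everywhere.

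Changing the sign of $R$ if necessary, its integrand is at least some $\delta>0$ on a set of measure $\alpha>0$. Draw an array $(x_{a,i})$ with $q$ rows and $n$ columns independently from $\lambda$. Almost surely, every $Q_j$ vanishes at every tuple of distinct entries. By Jensen's inequality, applied once for each row, with probability at least $\alpha^{n^q}$ we also have $R\ge\delta$ at every tuple with one entry from each row (compare \citealp{Erdos}). So arrays with both properties exist for every $n$.

Fix $r$ and take $n$ large. Colour each set of columns $i_1<\dots<i_s$ by the list of values $\kappa(x_{a_1,i_{\sigma(1)}},\dots,x_{a_s,i_{\sigma(s)}})$, rounded to within $1/r$, over all rows $a_1,\dots,a_s$ and permutations $\sigma$. Ramsey's theorem gives $qr$ columns on which the colour is constant. Keep the first $r$ of these in row 1, the next $r$ in row 2, and so on, and order the retained entries by column. At distinct retained entries, $\kappa$ is determined to within $1/r$ by their rows and their relative order.

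Let $r\to\infty$ along a subsequence on which these finitely many values converge. The limits define a $q$-ordinal $\kappa_*$ for any division of $[0,1]$ into $q$ intervals, with the $a$th interval in the role of row $a$. The integrand of each $Q_j$ now vanishes at all tuples of distinct points, so $Q_j(\kappa_*)=0$. Finally, $R(\kappa_*)$ is a homogeneous polynomial of degree $q$ in the lengths of the intervals, and the coefficient of the product of all lengths is at least $q!\,\delta$. Hence it is nonzero for a suitable choice of lengths.
\end{proof}

We apply this to a distribution-free rule $W$. The laws of the graphs $G_n(W,F^k)$ determine, and are determined by, the numbers $E\prod_{ij\in H}W(B_i,B_j)$ for finite simple graphs $H$. These are polynomials in $\kappa=W$. Lemma \ref{lem:transfer}, with $q=1$ and $R=1$, gives an ordinal rule $W_*$ on $\Omega=[0,1]^k$ that generates the null law.

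We use the uniqueness theorem for graph limits (\citealp{BCL}; \citealp[Theorem 13.10]{Lovasz}): \emph{if two rules generate the same graph law for every $n$, their blocks $B$ and $U$ can be coupled so that the two rules agree almost surely on two independent copies of $(B,U)$.} Define the neighbourhood maps
\[
w(b)=W(b,\cdot)\in L^2(\lambda^k),\qquad f(u)=W_*(u,\cdot)\in L^2(\Omega).
\]
Both Hilbert spaces embed isometrically in the $L^2$ space of the coupling, and there $w(B)=f(U)$ almost surely. Let $\nu$ be the law of this random element and let $J$ be its support.

Suppose from now on that $W$ is also invariant. The group $\Gamma$ acts unitarily and continuously on $L^2(\lambda^k)$, and $w(gb)=g\,w(b)$. Hence \emph{$\Gamma$ acts continuously on $J$ by isometries that preserve $\nu$}. We now study this action in the coordinates supplied by $f$.

\subsection{Symmetries of a Rank Graph}

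Split $\Omega$ into $k!$ chambers according to the order of the coordinates, and fix one chamber. Call $u_i$ \textit{active} if, in some arrangement of the $2k$ numbers $(u,v)$ with $u$ in this chamber, interchanging $u_i$ with a neighbouring $v_j$ changes $W_*(u,v)$. Moving an inactive coordinate within the chamber does not change $f(u)$. So $f(u)$ is a function, which we write $f(a)$, of the ordered active coordinates
\[
a\in\Delta_r=\{0<a_1<\dots<a_r<1\}.
\]
Moreover, $f(a)(v)$ depends only on the relative order of the entries of $a$ and $v$. We call $f(\Delta_r)$ a \textit{cell} of dimension $r$. The finitely many cells carry $\nu$. Let $J_r$ be the closure of the union of the cells of dimension $r$.

\begin{lemma}
\label{lem:cells}
Two cells are disjoint or have the same parametrization. The map $f$ is a homeomorphism from $\Delta_r$ onto an open subset of $J_r$, on which $\nu$ is equivalent to Lebesgue measure. In a neighbourhood of each point of $\Delta_r$,
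\begin{equation}
\label{eq:snow}
\|f(a)-f(a')\|^2\asymp|a-a'|.
\end{equation}
Each $J_r$ is invariant under $\Gamma$.
\end{lemma}

\begin{proof}
For $0<t<1$, the step function $f(a)$ jumps across an open piece of some hyperplane $\{v_j=t\}$ exactly when $t$ is one of $a_1,\dots,a_r$. Thus $f(a)$ determines $r$ and $a$. It then determines the value for every arrangement, and hence the whole parametrization. The map $f$ extends continuously to the closed simplex, and a boundary point gives a function with fewer than $r$ jump levels. By compactness, $f$ is a homeomorphism onto an open subset of $J_r$. The density of $\nu$ is a sum of volumes of fibres of the maps $u\mapsto a$, and these are positive.

The functions $f(a)$ and $f(a')$ differ only where some $v_j$ lies between some $a_i$ and $a'_i$. This gives the upper bound in \eqref{eq:snow}. For the lower bound, choose for each $i$ a piece of hyperplane across which a jump occurs at level $a_i$. Above this piece, the two functions differ by that jump on a slab of thickness $|a_i-a_i'|$.

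By \eqref{eq:snow}, a subset of an $r$-dimensional cell with positive measure has Hausdorff dimension $2r$. A measure-preserving isometry therefore cannot send it into a cell of another dimension. So $\Gamma$ preserves the restriction of $\nu$ to the cells of dimension $r$, and $J_r$ is the support of this restriction.
\end{proof}

Since $\Gamma$ is connected, it fixes the finite set $J_0$ pointwise. On the other cells it moves the coordinates separately, as we now show. We identify $a$ with $f(a)$.

\begin{lemma}
\label{lem:product}
Every point $a^0$ of a cell of dimension $r\ge1$ is the centre of a closed cube $C$ on which all $g$ near the identity act by
\[
g(a_1,\dots,a_r)=(g_1(a_1),\dots,g_r(a_r)).
\]
The maps $g_i$ are increasing, depend continuously on $g$, and are bi-Lipschitz with a constant not depending on $g$.
\end{lemma}

\begin{proof}
Take a cube $C'$ centred at $a^0$, with disjoint sides, on which \eqref{eq:snow} holds. Call $a,a'\in C'$ \textit{linked} if $a_i=a_i'$ for some $i$. We claim that, if $C'$ is small, $a$ and $a'$ are linked exactly when there are sequences $p\to a$ and $p'\to a'$ along which the vectors
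\[
D=f(p)-f(a),\qquad D'=f(p')-f(a')
\]
are nonzero and $|\langle D,D'\rangle|/(\|D\|\,\|D'\|)$ stays away from zero.

Put $\epsilon=|p-a|$ and $\epsilon'=|p'-a'|$, so that $\|D\|\,\|D'\|\asymp\sqrt{\epsilon\epsilon'}$. Suppose $a$ and $a'$ are not linked. A point $v$ in both supports must have one coordinate within $\epsilon$ of an entry of $a$, and a different coordinate within $\epsilon'$ of an entry of $a'$. Hence $\langle D,D'\rangle=O(\epsilon\epsilon')$ and the ratio tends to zero.

Suppose instead that $a_i=a_i'$. Obtain $p$ and $p'$ by adding $\epsilon$ to the $i$th coordinates. Then $D$ and $D'$ both vanish unless some $v_j$ lies in $(a_i,a_i+\epsilon)$. They agree unless, in addition, another coordinate of $v$ lies between $a_l$ and $a_l'$ for some $l\ne i$. Thus $\langle D,D'\rangle=\|D\|^2+O(\epsilon|a-a'|)$, which is of order $\epsilon$ when $C'$ is small. This proves the claim. In particular, isometries of $J_r$ preserve linking among points that they keep in $C'$.

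Let $C$ be the concentric cube of half the size of $C'$, with side $2\eta$. By Lemma \ref{lem:cells} and continuity, all $g$ near the identity keep $C$ in the same cell and move each coordinate by less than $\eta/10$. Let $a,a'\in C$ have $a_i=a_i'$. Choose $a''\in C$ with the same $i$th coordinate, and with every other coordinate at distance at least $\eta/2$ from those of $a$ and $a'$. The points $ga$ and $ga''$ are linked, but they differ in every coordinate other than the $i$th. So $(ga)_i=(ga'')_i$, and likewise $(ga')_i=(ga'')_i$. This gives the product form. The maps $g_i$ are uniformly bi-Lipschitz by \eqref{eq:snow}, and they are increasing because they are close to the identity.
\end{proof}

\subsection{Graphs on Spheres}

Lemma \ref{lem:product} turns the action of $\Gamma$ into local actions on intervals, and a compact group can act on an interval only commutatively. This gives our first theorem.

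\begin{theorem}
\label{thm:sphere}
Let $W$ be an invariant distribution-free rule with any block size. Then, for every $g$ in the commutator subgroup of $\Gamma$,
\[
W(gb,b')=W(b,b')\quad\text{for almost all }(b,b').
\]
On $S^d$, $d\ge2$, this holds for every rotation $g$.
\end{theorem}

\begin{proof}
Fix a point $a^0$ of a cell of positive dimension and an index $i$, and put $s=a^0_i$. Let $\mathfrak g$ be the Lie algebra of $\Gamma$. Let $\mathfrak h$ consist of those $\xi\in\mathfrak g$ for which $\exp(t\xi)_i$ fixes $s$ for all small $|t|$. Near the identity, $(gg')_i(s)=g_i(g'_i(s))$, and the condition $g_i(s)=s$ is closed. The usual product formulas for $\exp(\xi+\xi')$ and $\exp[\xi,\xi']$ therefore show that $\mathfrak h$ is a subalgebra.

Let $\xi$ run over a small circle about the origin in a two-dimensional subspace of $\mathfrak g$. The increasing maps $\exp(\xi)_i$ and $\exp(-\xi)_i$ are mutually inverse, so they displace $s$ in opposite directions. By continuity, $\exp(\xi)_i(s)=s$ for some $\xi$ on this circle. The increasing map $\exp(\xi/n)_i$ must then fix $s$ as well, for otherwise its iterates would move $s$ strictly monotonically. Hence $\xi\in\mathfrak h$. So $\mathfrak h$ meets every two-dimensional subspace nontrivially and has codimension at most one.

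Give $\mathfrak g$ an invariant inner product, and suppose $\zeta\neq0$ is orthogonal to $\mathfrak h$. For $\xi,\xi'\in\mathfrak h$ we have $\langle[\xi,\xi'],\zeta\rangle=0$, and $\langle[\xi,\zeta],\zeta\rangle=0$ by invariance. Thus $[\mathfrak g,\mathfrak g]\subset\mathfrak h$ in all cases. This holds for every $i$, so $\exp(t\xi)$ fixes $a^0$ whenever $\xi\in[\mathfrak g,\mathfrak g]$, first for small $t$ and then for all $t$. These elements generate the commutator subgroup, which therefore fixes every cell pointwise. Hence $w(gb)=g\,w(b)=w(b)$ almost everywhere. Finally, $SO(d+1)$ is its own commutator subgroup for $d\ge2$.
\end{proof}

On a sphere, the graph can thus see the shape of each block, as in Example \ref{ex}(a), but not its position. This rules out the direct analogues of the RCAG.

\begin{corollary}
\label{cor:caps}
Let $d\ge2$. Associate with each block $b$ a set $A(b)\subset S^d$, almost surely with nonempty interior, such that $A(gb)=gA(b)$ for all rotations $g$. If the rule that joins two blocks when their sets meet is Borel and distribution-free, then the graph is almost surely complete.
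\end{corollary}

\begin{proof}
By Theorem \ref{thm:sphere} and Fubini's theorem, for almost all $(b,b')$ we have $W(gb,b')=W(b,b')$ for almost all $g$. But $gA(b)$ meets $A(b')$ for all $g$ in some nonempty open set.
\end{proof}

\subsection{Faithful Graphs}

Theorem \ref{thm:sphere} says nothing about a torus, whose group of translations is commutative. Indeed, Example \ref{ex}(b) is a nontrivial intersection graph there. The obstruction on a torus concerns faithfulness. We first check that the RCAG has this property.

\begin{proposition}
\label{prop:rcag}
Let $(\Theta,\Phi)$ have an absolutely continuous distribution $P$. The RCAG with block distribution $P$ has the null law for every $n$ if and only if $\Theta$ and $\Phi$ are independent and identically distributed.
\end{proposition}

\begin{proof}
Sufficiency holds because the graph depends only on the cyclic order of the endpoints. For necessity, the uniqueness theorem gives a coupled i.i.d.\ sequence of arcs $A_n=[\Theta_n,\Phi_n]$ with law $P$ and arcs $A_n'=[U_n,V_n]$ with independent uniform endpoints, having the same intersection graph. Fix a realization in which both empirical distributions converge weakly to their laws. In particular, the arcs $A_n'$ are dense.

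For a short open arc $I$, let $S(I)$ be the union of those $A_n$ with $A_n'\subset I$. Any two of these arcs $A_n'$ meet a third, so $S(I)$ is connected. Disjoint arcs $I$ give disjoint sets $S(I)$. Let $Z(t)$ be the intersection of the closures of $S(I)$ as $I$ shrinks to $t$. Each $Z(t)$ is a point or an arc, and distinct ones have disjoint interiors. Thus $Z(t)$ is a single point $z(t)$ for all but countably many $t$. Three disjoint arcs have no common closure point, so $z$ takes each value at most twice. After discarding countably many more $t$, neither $t$ nor $z(t)$ is an endpoint of any of our arcs. The construction then gives
\begin{equation}
\label{eq:z}
z(t)\in A_n\iff t\in A_n'\qquad\text{for all }n.
\end{equation}

By \eqref{eq:z} and density, $z$ is injective. Among any four values of $t$, two cyclic neighbours are cut off from the other two by some $A_n'$, so their images are neighbours too. Hence $z$ preserves or reverses cyclic order. Reflecting the circle of the arcs $A_n'$ if necessary, we may assume that it preserves it. There is then a continuous monotone circle map $\psi$ of degree one with $\psi(z(t))=t$, and \eqref{eq:z} gives $\psi(\Theta_n)=U_n$ and $\psi(\Phi_n)=V_n$. Passing to the limit of the empirical distributions, $\psi(\Theta)$ and $\psi(\Phi)$ are independent and uniform under $P$. All but countably many values of $\psi$ have a single preimage. So $\Theta$ and $\Phi$ are the same function of two independent uniform variables.
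\end{proof}

\begin{theorem}
\label{thm:circle}
Let $\Gamma$ be the circle group, acting nontrivially on $\X$. An invariant, faithful, distribution-free rule exists for some block size $k\ge2$ if and only if $\X$ is a circle.
\end{theorem}

\begin{proof}
On a circle, the RCAG is such a rule by Proposition \ref{prop:rcag}. Conversely, let $W$ be such a rule. We shall show that almost every point of $\X$ is fixed or lies on an orbit of positive measure. The points that are not fixed form a nonempty open set, so some orbit then has positive measure. This forces $\dim\X=1$, and the connected manifold $\X$ is a circle.

\medskip
\noindent\textbf{Step I: the neighbourhood determines the block.}
Let $\mathcal N$ be the space of bounded $\psi$ on $\X^k$ with $E[\psi\mid w]=0$. For almost every $b'$, $W(\cdot,b')$ is almost everywhere a function of $w$. So for $\psi\in\mathcal N$ and small $\epsilon$, the block density $1+\epsilon\psi$ gives the null law. By faithfulness,
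\[
1+\epsilon\psi=\prod_{j=1}^k\bigl(1+\epsilon\psi_j(x_j)\bigr),\qquad \psi_j=E[\psi\mid x_j].
\]
Comparing powers of $\epsilon$, we see that $\psi$ depends on only one coordinate. Since $\mathcal N$ is a linear space of functions with mean zero, it is the same coordinate for all $\psi$, say $x_1$.

Suppose $0\ne\psi\in\mathcal N$. For every bounded $\chi$, the function $\psi\chi(w)$ belongs to $\mathcal N$ and so depends only on $x_1$. If $\psi'(x_2)$ is bounded and nonzero with mean zero, it follows that $E[\psi\psi'\chi(w)]=0$. Then $\psi\psi'\in\mathcal N$, although it depends on $x_2$. This contradiction shows that $\mathcal N=\{0\}$.

Hence $b=\Pi(w(b))$ almost everywhere for a Borel map $\Pi:J\to\X^k$. For each $g$, this map commutes with $g$ almost everywhere. Put $\pi=\Pi\circ f=(\pi_1,\dots,\pi_k)$. It sends Lebesgue measure on $\Omega$ to $\lambda^k$, and $W(\pi(u),\pi(u'))=W_*(u,u')$ almost everywhere.

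\medskip
\noindent\textbf{Step II: one observation is nearly determined by one rank.}
Let $\psi$ be bounded with mean zero on $[0,1]$, and give $U$ the density $\prod_i(1+\epsilon\psi(u_i))$. Since $W_*$ is ordinal, the blocks $\pi(U)$ still give the null law, and their density is bounded. By faithfulness, for bounded $\varphi_1,\dots,\varphi_k$,
\begin{equation}
\label{eq:deg}
E_\epsilon\prod_{j=1}^k\varphi_j(\pi_j(U))=\prod_{j=1}^kE_\epsilon\,\varphi_j(\pi_j(U)).
\end{equation}
Every expectation here is a polynomial in $\epsilon$ of degree at most $k$. Suppose that for each $j$ some pair $(\varphi_j,\psi)$ makes the $j$th factor on the right have degree at least two. A generic linear combination of these $k$ functions $\psi$ does so for all $j$ at once. The right side of \eqref{eq:deg} would then have degree at least $2k$, which is impossible.

So there is a $j$ for which $E_\epsilon\varphi(\pi_j(U))$ is affine in $\epsilon$ for all $\varphi$ and $\psi$. This says that the symmetrization of $\varphi\circ\pi_j$ has no Hoeffding components of order two or more. Let $L_s$ be the average over $i$ of the conditional law of $\pi_j(U)$ given $U_i=s$, with $U$ uniform. Using a countable determining class of functions $\varphi$, we obtain for almost every $u$ the identity of measures
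\[
\frac1{k!}\sum_\sigma\delta_{\pi_j(u_{\sigma(1)},\dots,u_{\sigma(k)})}+(k-1)\lambda=\sum_{i=1}^kL_{u_i}.
\]
Let $A(s)$ be the countable set of atoms of $L_s$. Then $\pi_j(u)\in A(u_i)$ for some $i$. Also, since $\int L_s\,ds=\lambda$,
\begin{equation}
\label{eq:null}
\text{each $\lambda$-null set is disjoint from $A(s)$ for almost every $s$.}
\end{equation}
On a cell, $\pi_j$ is a function $y(a)$ of the active coordinates. Applying \eqref{eq:null} to the single point $y(a)$ shows that an inactive coordinate cannot supply the index $i$. Hence all cells have dimension $r\geq1$, and
\begin{equation}
\label{eq:atom}
y(a)\in A(a_1)\cup\dots\cup A(a_r)\quad\text{for almost every }a.
\end{equation}

\medskip
\noindent\textbf{Step III: the orbits.}
Write the elements of $\Gamma$ as $g^t$. Take a cube from Lemma \ref{lem:product}, let $a$ range over the concentric cube of half the size, and let $t\in[0,\eta]$ with $\eta$ small. Countably many of these smaller cubes cover all the cells.

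Fix $t$. For almost every $a$, \eqref{eq:atom} applies at $g^ta$, so $g^ty(a)=y(g^ta)$ lies in $A(g^t_l(a_l))$ for some $l$. If $l\ne i$, then by \eqref{eq:null} the countable set $g^tA(a_i)$ is disjoint from $A(g_l^t(a_l))$ for almost every $a_l$. Hence, almost everywhere, $y(a)\in A(a_i)$ implies $g^ty(a)\in A(g_i^t(a_i))$. By Fubini's theorem, for almost every $a$ there is an $i$ such that
\begin{equation}
\label{eq:orbit}
g^ty(a)\in A(\gamma(t))\quad\text{for almost every }t\in[0,\eta],\qquad\text{where }\gamma(t)=g_i^t(a_i).
\end{equation}

We have $\gamma(t+h)-\gamma(t)=g_i^t(\gamma(h))-g_i^t(\gamma(0))$. By Lemma \ref{lem:product}, the $n$ successive increments of $\gamma$ over steps $h=\eta/n$ therefore have the same sign and comparable sizes, uniformly in $n$. Being continuous, $\gamma$ is either constant or bi-Lipschitz.

If $\gamma$ is constant, \eqref{eq:orbit} places $g^ty(a)$ in a countable set for almost every small $t$, so $y(a)$ is a fixed point. If $\gamma$ is bi-Lipschitz, the orbit of $y(a)$ meets $A(s)$ for a set of $s$ of positive measure, so it has positive measure by \eqref{eq:null}. Since $\pi_j(U)$ has law $\lambda$, the proof is complete.
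\end{proof}

Theorem \ref{thm:circle} needs very little symmetry. On a torus of dimension at least two, invariance under shifts of one angle already excludes a faithful distribution-free rule. On $S^2$, invariance under shifts of longitude does.

\section{Tests for Randomness}
\label{sec:tests}

So far, the law of the whole graph was required to be distribution-free. To calibrate a test in large samples, it is enough that one statistic have a distribution-free limit. We now show that on spheres even this is incompatible with local power in all directions, for the usual class of U-statistics. We treat the two basic departures from randomness: a change of distribution between two stretches of data, and dependence within pairs of observations.

Call a sequence of statistics $T_n$ \textit{asymptotically distribution-free} if there are statistics $a_n$ and $b_n$ such that $(T_n-a_n)/b_n$ has the same limit law under all the null distributions considered. Here $a_n$ and $b_n$ must converge in probability under each null distribution to finite constants, the second one positive, which may depend on that distribution. Thus studentization is allowed.

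A kernel is \textit{degenerate} if, under each of these null distributions, its conditional expectation given any one argument is zero. This is automatic when its expectation is a nonnegative discrepancy that vanishes under the null hypothesis. A U-statistic with a nonzero first projection is asymptotically linear, so it responds locally to only one direction in any case.

We use the following limit theorem \citep{Gregory,Serfling}. Let $K$ be a bounded symmetric kernel with zero marginal integrals, nonzero eigenvalues $\mu_j$ and orthonormal eigenfunctions $e_j$. Let $\varphi$ be bounded with mean zero. For independent observations $\zeta_i$ with density $1+\varphi/\sqrt n$,
\begin{equation}
\label{eq:limit}
\frac1n\sum_{i\ne i'}K(\zeta_i,\zeta_{i'})\ \xrightarrow{d}\ \sum_j\mu_j\bigl\{(Z_j+\langle\varphi,e_j\rangle)^2-1\bigr\},
\end{equation}
where the $Z_j$ are independent standard normal variables. For $\varphi=0$ and $p\ge2$, the $p$th cumulant of the limit is $2^{p-1}(p-1)!\,\tr K^p$.

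We call a local alternative \textit{invisible} if $T_n$ has the same limit law under it as under the null distribution that it perturbs. By contiguity, the same is then true of $(T_n-a_n)/b_n$. If this limit is not constant, the resulting test has limiting power equal to its size.

\subsection{Multiplicity of Eigenvalues}

The kernels that arise in \eqref{eq:limit} have the form
\begin{equation}
\label{eq:K}
K_F(x,y)=\int\kappa(x,y,z_1,\dots,z_{s-2})\,dF^{s-2}(z),
\end{equation}
with $\kappa$ bounded and symmetric in its first two arguments. We regard $K_F$ as an operator on $L^2(F)$. Its dependence on $F$ is what makes rank tests possible. For example, Watson's statistic has the eigenvalues $1/(4\pi^2j^2)$, each taken twice, for every $F$. The next result shows that bounded multiplicity is no accident.

\begin{proposition}
\label{prop:mult}
Suppose that for each $F\in\F$ there is a $c(F)>0$ with $\tr K_F^{2p}=c(F)^{2p}\tr K_\lambda^{2p}$ for all $p\ge1$. Then every nonzero eigenvalue of $K_\lambda$ has multiplicity at most $4(s-1)^2$. If $K_\lambda$ commutes with $\Gamma$, it vanishes on every irreducible subspace of $L^2(\lambda)$ of larger dimension.
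\end{proposition}

\begin{proof}
Assume $K_\lambda\ne0$. For $p\ge2$, the trace
\[
t_p(F)=\tr K_F^p=\int K_F(x_1,x_2)\cdots K_F(x_p,x_1)\,dF^p
\]
is a polynomial in $\kappa$, and $t_2$ has $q=2s-2$ variables. The hypothesis gives
\[
t_2(\lambda)^p\,t_{2p}(F)-t_{2p}(\lambda)\,t_2(F)^p=0\qquad(F\in\F,\ p\ge1).
\]
Apply Lemma \ref{lem:transfer} to these identities, with $R=t_2$. We obtain a $q$-ordinal $\kappa_*$ whose operator $K_*$ on $L^2[0,1]$ is self-adjoint, nonzero, and satisfies $\tr K_*^{2p}=c^{2p}\tr K_\lambda^{2p}$ for some $c>0$ and all $p\ge1$. These power sums determine the absolute values of the nonzero eigenvalues, with multiplicity. It therefore suffices to show that each nonzero eigenvalue of $K_*$ has multiplicity at most $q(s-1)=2(s-1)^2$.

Let $I_1,\dots,I_q$ be the intervals of $\kappa_*$. Their endpoints, together with $x$ and $y$, cut $[0,1]$ into pieces. The value $K_*(x,y)$ is a polynomial of degree $s-2$ in the lengths of these pieces, with coefficients depending only on their arrangement. Hence, for $x\in I_a$,
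\[
K_*(x,y)=\sum_{j=0}^{s-2}x^j\,c_{a,j}(y)+\mathbf 1\{y\in I_a,\ y<x\}\,V_a(x,y),
\]
with $c_{a,j}$ and $V_a$ bounded. Suppose $K_*e=\mu e$ with $\mu\ne0$, and suppose all $q(s-1)$ numbers $\langle c_{a,j},e\rangle$ vanish. On each $I_a$, the function $e$ then solves the homogeneous Volterra equation
\[
\mu e(x)=\int_{y\in I_a,\ y<x}V_a(x,y)e(y)\,dy,
\]
so $e=0$ by Gronwall's inequality. The eigenspace thus embeds in $\R^{q(s-1)}$. This is the familiar mechanism of semi-separable kernels \citep{GK}.

Finally, the projection onto an eigenspace of $K_\lambda$ commutes with $\Gamma$. On an irreducible subspace it is therefore injective or zero. If the dimension of that subspace exceeds $4(s-1)^2$, it must be zero for every nonzero eigenvalue.
\end{proof}

Let $\Hh_\ell$ be the space of spherical harmonics of degree $\ell$ on $S^d$, $d\ge2$. These spaces decompose $L^2(\lambda)$ and are absolutely irreducible and pairwise inequivalent under $SO(d+1)$. For $\ell\ge1$, their dimension is at least $\max(2\ell+1,d+1)$. On the circle the dimension is only two, which is why Watson's test can exist.

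\subsection{Two-Sample Tests}

Let $h(x_1,\dots,x_m;y_1,\dots,y_m)$, $m\ge2$, be bounded and symmetric in each group of arguments. Let $U_n$ be its U-statistic for two independent samples of size $n$. Under the null hypothesis, both samples come from the same $F\in\F$. The \textit{alternative in direction $\varphi$} has the first sample from $\lambda$ and the second from $(1+\varphi/\sqrt n)\lambda$.

\begin{theorem}
\label{thm:two}
Let $h$ be bounded, degenerate and invariant under $\Gamma$, and suppose that $nU_n$ is asymptotically distribution-free. Then every bounded $\varphi$ in an irreducible subspace of $L^2(\lambda)$ of dimension greater than $4(2m+1)^2$ is invisible. In particular, for every $\ell\ge2(2m+1)^2$, the following directions are invisible.
\begin{enumerate}
\item[(a)] On $S^d$, $d\ge2$, all spherical harmonics of degree $\ell$.
\item[(b)] On the unit ball of $\R^d$, $d\ge3$, all functions $\rho(\|x\|)Y(x/\|x\|)$ with $\rho$ bounded and $Y$ a spherical harmonic of degree $\ell$.
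\end{enumerate}
On $S^d$ with $d\ge4(2m+1)^2$, every direction is invisible.
\end{theorem}

\begin{proof}
Let $h_{20}$, $h_{11}$ and $h_{02}$ be the second-order Hoeffding projections of $h$ under $F$, and put $K_F=\binom m2h_{20}$. Explicitly,
\[
K_F(x,y)=\binom m2\int h\ d(\delta_x-F)\,d(\delta_y-F)\,dF^{m-2}\,dF^m.
\]
This has the form \eqref{eq:K} with $s=2m+2$. Degeneracy says that $\int h\,d\delta\,dF^{m-1}dF^m=0$ for every $F\in\F$ and every signed measure $\delta$ with bounded density and total mass zero. Differentiating in $F$ gives $(m-1)h_{20}+mh_{11}=0$. The same argument applies to the second sample. Hence $m^2h_{11}=-2K_F$ and $\binom m2h_{02}=K_F$.

The terms of order three and higher in the Hoeffding decomposition are $O_P(n^{-3/2})$. Also $n^{-1}\sum_iK_F(X_i,Y_i)\to0$ in probability. Therefore
\[
nU_n=\frac1n\sum_{i\ne i'}\bigl\{K_F(X_i,X_{i'})+K_F(Y_i,Y_{i'})-K_F(X_i,Y_{i'})-K_F(X_{i'},Y_i)\bigr\}+o_P(1),
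\]
and by contiguity this remains true under the local alternatives. As a kernel on the pairs $(X_i,Y_i)$, the summand has eigenvalues $2\mu_j$ and eigenfunctions $(e_j(x)-e_j(y))/\sqrt2$, where $\mu_j$ and $e_j$ belong to $K_F$.

By \eqref{eq:limit}, the cumulants of the null limit are fixed multiples of $\tr K_F^p$. Asymptotic distribution-freeness therefore gives the hypothesis of Proposition \ref{prop:mult}. Since $h$ and $\lambda$ are invariant, $K_\lambda$ commutes with $\Gamma$. So $K_\lambda\varphi=0$ for the stated $\varphi$, all the shifts in \eqref{eq:limit} vanish, and $\varphi$ is invisible. Parts (a) and (b) follow because $2\ell+1>4(2m+1)^2$. In the last case, $K_\lambda$ vanishes on every $\Hh_\ell$ with $\ell\geq1$, and on constants by its definition, so $K_\lambda=0$.
\end{proof}

A statistic on $\R^d$ that is asymptotically distribution-free over all absolutely continuous laws remains so over those on the unit ball. Part (b) thus applies to it whenever its kernel is locally bounded, degenerate and rotation invariant.

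\subsection{Independence Tests}

As in the construction of the RCAG, group observations on $S^d$ into independent pairs $(X_i,Y_i)$. Let $U_n$ be the U-statistic of a bounded symmetric kernel $h$ of $m\ge2$ pairs. The null hypothesis is that $X_i$ and $Y_i$ are independent, with marginals $F,F'\in\F$ that need not be equal. The alternative in direction $\varphi$ has density $1+\varphi(x,y)/\sqrt n$ with respect to $\lambda^2$.

\begin{theorem}
\label{thm:ind}
Let $d\ge2$. Let $h$ be bounded, degenerate and invariant under separate rotations of the first and second members of the pairs. If $nU_n$ is asymptotically distribution-free, then every $\varphi\in\Hh_\ell\otimes\Hh_{\ell'}$ with $\ell\ge2(m+1)^2$ and $\ell'\ge1$ is invisible.
\end{theorem}

\begin{proof}
Fix $F'=\lambda$. Let $M_F$ be $\binom m2$ times the second Hoeffding projection of $h$ under $F\times\lambda$. The limit of $nU_n$ is given by \eqref{eq:limit} with kernel $M_F$. Assume $M_\lambda\ne0$, since otherwise there is nothing to prove. Comparing cumulants, the nonzero singular values of $M_F$ are $c(F)$ times those of $M_\lambda$, where $c(F)=(\tr M_F^2/\tr M_\lambda^2)^{1/2}>0$.

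The operator $M_F$ commutes with rotations of the second variable. By Schur's lemma it acts on $L^2(F)\otimes\Hh_{\ell'}$ as $K_F\otimes I$, where, for any unit vector $v\in\Hh_{\ell'}$,
\[
K_F(x,x')=\iint M_F\bigl((x,y),(x',y')\bigr)\,v(y)v(y')\,d\lambda(y)\,d\lambda(y').
\]
This has the form \eqref{eq:K} with $s=m+2$.

Put $F_t=(1-t)\lambda+tF$, and identify $L^2(F_t)$ with $L^2(\lambda)$ by multiplying by the square root of the density. Then $K_{F_t}/c(F_t)$ is continuous in Hilbert--Schmidt norm, so its $j$th singular value is continuous in $t$. That value is always zero or a singular value of $M_\lambda$. It thus lies in a fixed countable set and must be constant. Hence $K_F$ satisfies the hypothesis of Proposition \ref{prop:mult}. Since $K_\lambda$ commutes with rotations, it vanishes on $\Hh_\ell$. So $M_\lambda\varphi=0$, and \eqref{eq:limit} completes the proof.
\end{proof}

\begin{remark}
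\label{rem:serial}
The preceding proof varies one marginal while holding the other fixed. For a serial test whose null hypothesis requires equal marginals, Proposition \ref{prop:mult} still applies if the null limit has the product form $\sum_{i,j}\mu_i\mu_j(Z_{ij}^2-1)$, where the $\mu_j$ are the eigenvalues of an invariant kernel \eqref{eq:K}. The cumulants are then multiples of $(\tr K_F^p)^2$. So a limit that is distribution-free up to location and scale again forces $K_\lambda$ to vanish on harmonics of high degree.
\end{remark}

\section{Applications}
\label{sec:app}

\subsection{Spherical Versions of the RCAG}

Two points on the circle, taken in order, determine an arc. In the same way, three points on $S^2$, taken in order, determine a cap, and it is natural to join two triples when their caps meet. Two such caps are disjoint with positive probability, so by Corollary \ref{cor:caps} this graph is not distribution-free. The same corollary excludes every other equivariant way of making a region from a fixed number of points, unless the graph is complete.

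In their analysis of meteor data, \cite{GL} test latitudes and longitudes separately. This gives up rotation invariance and ignores the joint behaviour of the two angles. Theorem \ref{thm:circle} shows that some such loss is unavoidable. No distribution-free block graph on $S^2$ is faithful if its outcome is unaffected by the choice of prime meridian.

\subsection{Multivariate Cram\'er--von Mises Statistics}

The projection-averaged statistic of \cite{KBW} is a degenerate U-statistic with a bounded rotation-invariant kernel. One might hope to remove the dependence of its limit on $F$ by changing the kernel, raising its order, or estimating a scale. Theorem \ref{thm:two} shows that, for $d\ge3$, any such repair within this class loses all local power in infinitely many directions. Likewise, Watson's statistic has no analogue in this class on $S^2$ that keeps both its distribution-free limit and its local power against every harmonic.

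\section{Concluding Remarks}
\label{sec:concl}

We have shown that the RCAG method is tied to the circle. On spheres of dimension at least two, an invariant distribution-free block graph sees only the shapes of its blocks. On tori of dimension at least two, and on every other connected manifold of dimension at least two with a nontrivial circle symmetry, it misses some dependence within blocks entirely. On these spheres, and for two samples in $\R^d$, $d\ge3$, a similar obstruction applies to invariant degenerate U-statistics with bounded kernels, even when only their limit law is required to be distribution-free.

These results do not rule out valid tests in higher dimensions. Permutation calibration, sample splitting and ranks computed from the whole sample all lie outside their hypotheses. The theorems explain why a device of some such kind is needed if invariance and sensitivity in all directions are to be kept.

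Three questions remain open. Proposition \ref{prop:mult} gives no contradiction on a two-dimensional torus or in the plane, where the irreducible subspaces have bounded dimension, so we do not know whether Theorem \ref{thm:two} has an analogue there. For serial U-statistics under the null hypothesis of equal marginals, we have treated only the product form of Remark \ref{rem:serial}. Finally, we have not considered statistics with a higher order of degeneracy, which need a normalization larger than $n$.

\end{document}
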